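# Limits of the Second-Order Exponential Augmented Lagrangian Method on Quadratic Programs Are Local Minimizers When the Penalty Grows Subexponentially

Claude

*Autonomous unpublished manuscript*

**Abstract** When strict complementarity fails, second-order Augmented Lagrangian methods can converge to points that are not minimizers, even on quadratic programs. We prove that the classical exponential multiplier iteration behaves differently. Suppose that the penalty parameters $\rho_k$ are nondecreasing and grow subexponentially, that the multipliers are not truncated, and that the subproblems are solved to second-order stationarity with tolerance $o(1/\rho_k)$. If the iterates converge on a feasible quadratic program, then their limit is a local minimizer. No constraint qualification, strict complementarity or nondegeneracy is required. The statement is false for the quadratic penalty, for the modified barrier, and for every geometric penalty schedule. For twice continuously differentiable problems, under linear independence, a nonsingularity condition and polynomial penalty growth, the possible limits are exactly the tilt-stable local minimizers. Convergence itself is not guaranteed, and some strict minimizers cannot be limits.

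**Keywords** Nonlinear programming · Augmented Lagrangian methods · Exponential penalty function · Nonconvex quadratic programming · Second-order optimality conditions

**Mathematics Subject Classification** 65K05 · 90C20 · 90C30 · 90C46

## 1 Introduction

An Augmented Lagrangian method replaces a constrained problem by a sequence of unconstrained ones, and corrects a multiplier estimate after each of them. The usual penalty is the quadratic one of Hestenes, Powell and Rockafellar [1–3]. Twice differentiable alternatives include the exponential penalty [4–6] and the modified barrier [7].

Echebest, Sánchez and Schuverdt [8] studied the exponential method without convexity. They obtained first-order stationarity under a weak constraint qualification, and bounded penalty parameters under assumptions that include strict complementarity. These theorems parallel those for the quadratic penalty. Their experiments, however, include problems on which the quadratic method stops at a saddle point while the exponential method finds a minimizer. They proposed a second-order theory as the next step, with degenerate problems in view. This raises the question of whether the exponential method has an optimality guarantee that the quadratic method lacks.

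The subsequent theory does not separate the two methods. For quadratic [9–11] and non-quadratic [12] penalties it gives the *weak* second-order necessary condition, in which every active constraint is treated as an equality. The saddle point in [8, Example 4.2] satisfies that condition, because its only active constraint has a zero multiplier. Excluding such points requires curvature information on the critical cone.

Gould and Toint [13] showed that the logarithmic barrier does not provide this information, even on quadratic programs. Andreani and Secchin [14] showed the same for the quadratic Augmented Lagrangian. Testing local optimality in a quadratic program is NP-hard [15]. Fischer, Haeser and Silveira [16] obtain semidefiniteness on the critical cone with a penalty algorithm under additional conditions, and their sequential optimality condition is strengthened in [17]. Both sequential conditions treat an active constraint as an equality whenever its approximate multiplier is positive, even if that multiplier tends to zero. By themselves, they do not exclude the non-minimizers of Example 5.2 below.

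We show that the exponential iteration does exclude such points, provided that the penalty parameter grows slowly enough. Throughout, the multipliers are not truncated, the parameters $\rho_k$ are nondecreasing, and the subproblems are solved to second-order stationarity with tolerance $o(1/\rho_k)$.

Our main result, Theorem 3.1, concerns an arbitrary feasible quadratic program. If the iterates converge and $\liminf\rho_k^{1/k}=1$, then the Hessian is positive semidefinite on the *linear span* of the critical cone at the limit. In particular, the limit is a local minimizer. This holds for all positive initial multipliers and all choices of approximate subproblem solutions. It also holds for geometric growth with a ratio below a problem-dependent threshold. We know of no earlier guarantee of this kind for a classical multiplier iteration.

For bounded $\rho_k$, the conclusion follows by taking limits in the Hessian of the subproblem. For unbounded $\rho_k$, a multiplier $\mu_i$ may tend to zero while the weight $\rho_k\mu_i$ stays large and hides negative curvature. We prove that this can continue forever only if $\rho_k$ grows at least geometrically.

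The paper is organized as follows. Section 2 describes the method and its first-order properties. Section 3 proves the main result. Section 4 treats nondegenerate nonlinear problems and local convergence. Section 5 gives examples showing the role of the assumptions. Open questions are in Sect. 6 and conclusions in Sect. 7.

## 2 The Exponential Augmented Lagrangian Method and First-Order Convergence

We write $\|\cdot\|$ for the Euclidean norm, $|v|$ for the $\ell_1$ norm of a vector, and $\mathbf 1$ for the vector of ones. Logarithms and inequalities act componentwise. The subvector of $v$ indexed by $J$ is $v_J$, and $B_J$ consists of the columns of $B$ indexed by $J$. The letter $C$ denotes positive constants that may change from line to line.

Consider the problem

$$\min f(x)\quad\text{subject to}\quad g(x)\le 0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^p$ are twice continuously differentiable. We call (1) a *quadratic program* if $f$ is quadratic and $g$ is affine. Linear equations may be written as pairs of inequalities. The Lagrangian is $l(x,\mu)=f(x)+\mu^Tg(x)$, and the exponential Augmented Lagrangian is

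$$L(x,\mu,\rho)=f(x)+\frac1\rho\sum_{i=1}^p\mu_i\left(e^{\rho g_i(x)}-1\right).$$

All derivatives are taken with respect to $x$, and $\nabla g$ is the matrix with columns $\nabla g_i$.

**Algorithm 2.1** Choose $\mu^1>0$ and $\rho_1>0$. Set $k\leftarrow1$.

**Step 1. Solve the subproblem.** Choose $\varepsilon_k\ge0$ and find, if possible, $x^k$ such that

$$\|\nabla L(x^k,\mu^k,\rho_k)\|\le\varepsilon_k,\qquad \nabla^2L(x^k,\mu^k,\rho_k)\succeq-\varepsilon_kI. \tag{2}$$

**Step 2. Update the multipliers.** Set

$$\mu_i^{k+1}=\mu_i^ke^{\rho_kg_i(x^k)},\qquad i=1,\dots,p. \tag{3}$$

**Step 3. Update the penalty parameter.** Choose $\rho_{k+1}\ge\rho_k$ by any rule. Set $k\leftarrow k+1$ and go to Step 1.

A *run* is an infinite sequence generated by Algorithm 2.1 with $\rho_k\varepsilon_k\to0$. It is *exact* if $\varepsilon_k=0$ for all $k$. By (3),

$$\begin{aligned}\nabla L(x^k,\mu^k,\rho_k)&=\nabla l(x^k,\mu^{k+1}),\\ \nabla^2L(x^k,\mu^k,\rho_k)&=\nabla^2l(x^k,\mu^{k+1})+\rho_k\sum_{i=1}^p\mu_i^{k+1}\nabla g_i(x^k)\nabla g_i(x^k)^T.\end{aligned} \tag{4}$$

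**Assumption 1** The run satisfies $x^k\to x^*$, and one of the following holds:

(a) $g$ is affine and the feasible set is nonempty;

(b) $x^*$ is feasible and the gradients of its active constraints are linearly independent.

The first result uses conservation properties that are familiar from entropic methods for linear constraints.

**Proposition 2.1** *Under Assumption 1, $x^*$ is a Karush–Kuhn–Tucker (KKT) point. The sequence $\{\mu^k\}$ converges to a Lagrange multiplier $\mu^*$ whose support contains the support of every Lagrange multiplier at $x^*$. Moreover, $\rho_k^2\mu_i^{k+1}\to0$ whenever $g_i(x^*)<0$.*

*Proof* If $g_i(x^*)<0$, then $\mu_i^{k+1}\le\mu_i^ke^{-\delta\rho_k}$ for some $\delta>0$ and all large $k$. Since $\rho_k\ge\rho_1$, this gives $\mu_i^k\to0$, and then $\rho_k^2\mu_i^{k+1}\to0$. In case (b), the other assertions follow from $\nabla l(x^k,\mu^{k+1})\to0$ and linear independence.

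Consider case (a). Suppose that $|\mu^k|\to\infty$ and $\mu^k/|\mu^k|\to\lambda$ along a subsequence. Then $\nabla g\,\lambda=0$, so $\lambda^Tg$ is constant. The constant is nonpositive because the problem is feasible. By (3), $\lambda^T\log\mu^k$ is nonincreasing. But it tends to $+\infty$ along the subsequence, a contradiction. Thus $\{\mu^k\}$ is bounded. Now (3) implies $g(x^*)\le0$, and every limit point $\mu^*$ of $\{\mu^k\}$ is a Lagrange multiplier.

Let $\lambda$ be any Lagrange multiplier. The affine function $(\lambda-\mu^*)^Tg$ has zero gradient and vanishes at $x^*$. Hence $(\lambda-\mu^*)^T\log\mu^k$ does not depend on $k$. Along a subsequence converging to $\mu^*$, the quantity $\lambda^T\log\mu^k$ is therefore bounded. This shows that $\lambda_i>0$ implies $\mu_i^*>0$.

If $\lambda$ is also a limit point, the two supports coincide, and the same constancy gives $\sum_i(\lambda_i-\mu_i^*)(\log\lambda_i-\log\mu_i^*)=0$, with the sum over that support. Hence $\lambda=\mu^*$. □

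Define

$$I_+=\{i:\mu_i^*>0\},\qquad I_0=\{i:g_i(x^*)=0,\ \mu_i^*=0\},$$

and let $q$ be the number of elements of $I_0$. The critical cone is

$$\mathcal C(x^*)=\{d\in Z:\nabla g_i(x^*)^Td\le0,\ i\in I_0\},\quad\text{where}\quad Z=\{d:\nabla g_i(x^*)^Td=0,\ i\in I_+\}.$$

Let the columns of $E$ be an orthonormal basis of $Z$, and put

$$H=\nabla^2l(x^*,\mu^*),\qquad G=E^THE,\qquad B=-E^T[\nabla g(x^*)]_{I_0}.$$

We study the run in the variables

$$u^k=\rho_k(x^k-x^*),\qquad z^k=E^Tu^k,\qquad \nu^k=\rho_k\mu_{I_0}^{k+1},\qquad S^k=-\log\mu_{I_0}^{k+1}.$$

The vector $\nu^k$ contains the weights that the constraints in $I_0$ receive in (4). Note that $|\nu^k|=o(\rho_k)$.

**Lemma 2.1** *Suppose that Assumption 1 holds.*

1. *We have $Bv\ne0$ for every nonzero $v\ge0$, and $Z$ is the linear span of $\mathcal C(x^*)$.*
2. *The vectors*
$$u^k-Ez^k,\qquad Gz^k-B\nu^k,\qquad S^k-S^{k-1}-B^Tz^k$$
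*are $o(1+\|u^k\|)$. For a quadratic program they tend to zero.*

*Proof* If $Bv=0$ with $0\ne v\ge0$, then $[\nabla g(x^*)]_{I_0}v+[\nabla g(x^*)]_{I_+}\eta=0$ for some $\eta$. Adding a small positive multiple of $(\eta,v)$ to $\mu^*$ gives a multiplier with larger support, contrary to Proposition 2.1. By Gordan's theorem, the cone $\{z:B^Tz\ge0\}$ therefore has nonempty interior. This proves item 1.

For every active constraint,

$$\log\mu_i^{k+1}-\log\mu_i^k=\rho_kg_i(x^k)=\nabla g_i(x^*)^Tu^k+o(\|u^k\|).$$

For $i\in I_+$ the left side tends to zero, which gives the first estimate. The indices in $I_0$ then give the third. The second follows on multiplying

$$\rho_k\nabla l(x^k,\mu^{k+1})=Hu^k+\rho_k\nabla g(x^*)(\mu^{k+1}-\mu^*)+o(\|u^k\|)$$

by $E^T$. Indeed, the left side tends to zero, the terms in $I_+$ disappear, and the inactive terms tend to zero. For a quadratic program, the remainders $o(\|u^k\|)$ are absent. □

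## 3 Local Optimality of the Limits for Quadratic Programs

We first study the relations of Lemma 2.1 on their own, under the following assumption. The constants in Lemmas 3.1–3.3 depend only on $G$ and $B$.

**Assumption 2** The symmetric matrix $G$ has a negative eigenvalue, and $Bv\ne0$ for every nonzero $v\in\mathbb R_+^q$.

**Definition 3.1** A *$\theta$-orbit* is a sequence $(\nu^k,z^k,\rho_k)$, indexed by consecutive integers, with $\nu^k>0$ and $\rho_k>0$ nondecreasing, such that

$$\|Gz^k-B\nu^k\|\le\theta, \tag{5}$$

$$\left\|\log\nu^{k-1}-\log\nu^k+\log(\rho_k/\rho_{k-1})\mathbf 1-B^Tz^k\right\|\le\theta, \tag{6}$$

$$G+B\operatorname{diag}(\nu^k)B^T\succeq-\frac{\theta}{1+|\nu^k|}I. \tag{7}$$

Condition (6) is not imposed at the first index.

**Lemma 3.1** *Under Assumption 2, there are $\theta_0,c,\alpha,\beta,C>0$ with the following property. If $\nu>0$ satisfies (7) with $\theta\le\theta_0$, then $|\nu|\ge c$, and the set*

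$$J=J(\nu):=\{i:\nu_i\ge\beta/(1+|\nu|)\}$$

*satisfies*

$$y^TGy\ge\alpha\|Gy\|^2-C\|B_J^Ty\|^2\quad\text{for all }y. \tag{8}$$

*Proof* From (7), $\lambda_{\min}(G)+\|B\|^2|\nu|\ge-\theta$. This gives the first assertion when $\theta_0$ is small.

Call a set $J$ *bad* if there is $y$ with $B_J^Ty=0$, $y^TGy\le0$ and $\|Gy\|=1$. Fix one such $y$ for each bad set. Suppose that $J(\nu)$ is bad, and test (7) on

$$d=y-tGy,\qquad t=\frac1{(1+\|G\|+\|B\|^2)(1+|\nu|)}.$$

The contribution of $G$ and of the indices in $J(\nu)$ is at most

$$-2t+t^2\left(\|G\|+\|B\|^2|\nu|\right)\le-t.$$

Since $\|d\|\le\|y\|+1$, condition (7) implies $t\le C(\beta+\theta)/(1+|\nu|)$, with $C$ independent of $\beta$, $\theta$ and $\nu$. This is impossible when $\beta$ and $\theta_0$ are small. With this choice, $J=J(\nu)$ is not bad.

Thus, on $\ker B_J^T$, the form $y^TGy$ is nonnegative and vanishes only where $Gy=0$. On this subspace it is bounded below by $\alpha'\|Gy\|^2$ for some $\alpha'>0$. Write a general vector as $y=y'+y''$, with $y'\in\ker B_J^T$ and $\|y''\|\le C\|B_J^Ty\|$. Then

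$$y^TGy\ge\alpha'\|Gy-Gy''\|^2-2\|y''\|\,\|Gy\|-\|G\|\,\|y''\|^2.$$

Young's inequality gives (8). The constants are uniform because there are finitely many sets $J$. □

We will use Hoffman's bound [18]: the distance from a point to the solution set of a consistent system of linear equations and inequalities is at most a constant times its residual, and the constant depends only on the coefficient matrix.

The next lemma is the central step. Unless the weights have just dropped, either they double within a bounded number of iterations or the penalty parameter increases substantially.

**Lemma 3.2** *Under Assumption 2, there is an integer $N\ge1/\theta_0$ with the following property. Consider a $(1/N)$-orbit indexed by $-1,0,\dots,N$, put $m=|\nu^0|$, and suppose that $|\nu^{-1}|\le2m$. Then*

$$\max_{1\le k\le N}|\nu^k|>2m\qquad\text{or}\qquad\log(\rho_N/\rho_{-1})>m/N.$$

*Proof* Suppose not. Then for every large $N$ there is a $(1/N)$-orbit with

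$$|\nu^0|=m,\qquad |\nu^k|\le2m\quad(-1\le k\le N),\qquad\log(\rho_N/\rho_{-1})\le m/N.$$

We suppress the dependence on $N$. All limits and $o(\cdot)$ terms refer to $N\to\infty$ with the iteration indices fixed. By Lemma 3.1, $|\nu^k|\ge c$, and in particular $m\ge c$.

Let $G^\dagger$ be the pseudoinverse of $G$. Define a polyhedral cone and a symmetric, possibly indefinite, bilinear form by

$$\mathcal K=\{w\ge0:Bw\in\operatorname{range}G\},\qquad\langle w,w'\rangle=w^TB^TG^\dagger Bw'.$$

The system $w\in\mathcal K$, $w\le\nu^k$ has the solution $0$. By (5) and Hoffman's bound, it has a solution $w^k$ with $|w^k-\nu^k|\le C/N$. Since $Bw^k-Gz^k$ belongs to the range of $G$, there is $y^k$ with

$$Gy^k=Bw^k,\qquad\|y^k-z^k\|\le C/N.$$

For $w\in\mathcal K$ we have $w^TB^Ty^k=\langle w,w^k\rangle$.

Put $s^k=\log(2m)\mathbf 1-\log\nu^k\ge0$ and $W_{ab}=\sum_{a<k\le b}w^k$. Summing (6) gives

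$$s^b-s^a=B^T\sum_{a<k\le b}y^k+o(m). \tag{9}$$

Consequently,

$$w^T(s^b-s^a)=\langle w,W_{ab}\rangle+o(m)|w|\qquad\text{uniformly for }w\in\mathcal K. \tag{10}$$

Pass to a diagonal subsequence on which $m\to m_\infty\in[c,\infty]$ and, for each $k$, the set $J(\nu^k)$ is eventually a fixed set $J_k$ and $w^k/m\to v^k\in\mathcal K$. Then also $\nu^k/m\to v^k$, and

$$|v^0|=1,\qquad c/m_\infty\le|v^k|\le2.$$

Write $V_{ab}=\sum_{a<k\le b}v^k$. We reach a contradiction in three steps.

*(i) The series $\sum|v^k|$ converges, and $m_\infty=\infty$.*

Since $t\log(2m/t)\le m$ for $t>0$, we have $(w^k)^Ts^k\le(\nu^k)^Ts^k\le qm$. Apply (10) with $w=w^k$ and $b=k$, use $s^a\ge0$, and divide by $m^2$. In the limit,

$$\langle v^k,V_{ak}\rangle\le q/m_\infty\qquad(a<k). \tag{11}$$

By symmetry of the form and the bounds on $|v^k|$,

$$\langle V_{ab},V_{ab}\rangle=\sum_{a<k\le b}\left(2\langle v^k,V_{ak}\rangle-\langle v^k,v^k\rangle\right)\le C|V_{ab}|. \tag{12}$$

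Choose a set $J$ that equals $J_k$ for infinitely many $k$, and let $a<b$ satisfy $J_a=J_b=J$. For $i\in J$, both $s_i^a$ and $s_i^b$ lie between $0$ and $\log(2m(1+2m)/\beta)$. Apply (8) to $y=\sum_{a<k\le b}y^k$. Here $Gy=BW_{ab}$ and $y^TGy=\langle W_{ab},W_{ab}\rangle$, while (9) bounds $B_J^Ty$. By Assumption 2, $\|Bw\|$ is at least a positive multiple of $|w|$ for $w\ge0$. Dividing by $m^2$, we obtain, for some $\alpha_1>0$,

$$\alpha_1|V_{ab}|^2\le\langle V_{ab},V_{ab}\rangle+C\omega,\qquad\omega:=\lim\frac{\log^2(2m(1+2m)/\beta)}{m^2}<\infty. \tag{13}$$

Inequalities (12) and (13) bound $|V_{ab}|$ for arbitrarily large $b$. Thus $\sum|v^k|<\infty$. Since $|v^k|\ge c/m_\infty$, it follows that $m_\infty=\infty$ and $\omega=0$.

*(ii) Only finitely many $v^k$ are nonzero.*

Suppose that $k<b$ and that $v^k$ and $v^b$ have the same support. On this support, $s^k$ and $s^b$ stay bounded as $N\to\infty$. Applying (10) with $w=v^k$ and dividing by $m$ gives $\langle v^k,V_{kb}\rangle=0$.

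Choose $a$ with $J_a=J$, so large that every support occurring after $a$ occurs infinitely often. Letting $b\to\infty$, we find $\langle v^k,V_{k\infty}\rangle=0$ for every $k>a$. Adding (11) yields $\langle v^k,V_{a\infty}\rangle\le0$. Summing over $k>a$ gives

$$\langle V_{a\infty},V_{a\infty}\rangle\le0.$$

Now let $b\to\infty$ in (13), along indices with $J_b=J$. We obtain $V_{a\infty}=0$.

*(iii) There is no last nonzero term.*

By (ii) and $|v^0|=1$, there is $j\ge0$ with $v^j\ne0$ and $v^{j+1}=0$. Pass to a subsequence on which the set $P=\{i:w_i^{j+1}\ge1\}$ is fixed, and let

$$\mathcal K_P=\{w\in\mathcal K:w_i=0\text{ for }i\notin P\}.$$

For $w\in\mathcal K_P$ we have $w^T(s^{j+1}-s^{j-1})\le|w|\log(2m)$. Use (10) and divide by $m$. Since $v^{j+1}=0$, this gives

$$\langle w,v^j\rangle\le0\qquad\text{for every }w\in\mathcal K_P.$$

By Hoffman's bound, the distance from $w^{j+1}$ to $\mathcal K_P$ is bounded. Hence $\langle v^j,w^{j+1}\rangle\le C$. Multiply the vector in (6), with $k=j+1$, by $v^j$. Because $\rho_{j+1}\ge\rho_j$, we obtain

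$$\sum_iv_i^j\log\frac{\nu_i^j}{\nu_i^{j+1}}\le\langle v^j,w^{j+1}\rangle+o(1)\le C.$$

But $\nu^j/m\to v^j\ne0$ and $\nu^{j+1}/m\to0$, so the left side tends to $+\infty$. This contradiction proves the lemma. □

**Lemma 3.3** *Under Assumption 2, let $N$ be as in Lemma 3.2. There is $\kappa>0$ such that every $(1/N)$-orbit indexed by $k\ge k_0$, with $|\nu^k|\le\rho_k$ for all $k$, satisfies*

$$\liminf_{k\to\infty}\frac{\log\rho_k}{k}\ge\kappa.$$

*Proof* Define

$$h_k=\log_2(|\nu^k|/c)\ge0,\qquad\Lambda=2N(N+2)/c,\qquad\Phi_k=Nh_k+\Lambda\log\rho_{k-1}.$$

Call $k>k_0$ *regular* if $h_k\ge h_{k-1}-1$. At any other index, $h$ decreases by more than one, so there are infinitely many regular indices. To each regular $k$ we associate a later regular index $k'$ such that

$$k'-k\le N+2+h_k,\qquad\Phi_{k'}-\Phi_k\ge k'-k. \tag{14}$$

If $h_j>h_k+1$ for some $j\in(k,k+N]$, take the first such $j$ as $k'$. It is regular, and (14) holds.

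Otherwise, Lemma 3.2 gives

$$\log(\rho_{k+N}/\rho_{k-1})>\frac{c\,2^{h_k}}N\ge\frac{c(1+h_k)}{2N}.$$

Take as $k'$ the first regular index after $k+N$. Since $h_{k+N}\le h_k+1$, the first inequality in (14) holds. The second follows from

$$\Phi_{k'}-\Phi_k\ge-Nh_k+(N+2)(1+h_k)\ge N+2+h_k.$$

Iterating $k\mapsto k'$ produces a chain of indices on which $k\le\Phi_k+O(1)$. Given a large $K$, let $k$ be the last index of the chain not exceeding $K$. By (14) and $h_k\le\log_2(\rho_K/c)$,

$$K\le\Phi_k+h_k+O(1)\le(2N+2+\Lambda)\log\rho_K+O(1).$$

The $O(1)$ terms may depend on the orbit but not on $K$. Take $\kappa=1/(2N+2+\Lambda)$. □

We can now prove the main result.

**Theorem 3.1** *Let (1) be a quadratic program with a nonempty feasible set. There is $\gamma^*>1$, depending only on the matrices $\nabla^2f$ and $\nabla g$, with the following property. If a run of Algorithm 2.1 satisfies*

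$$x^k\to x^*\qquad\text{and}\qquad\liminf_{k\to\infty}\rho_k^{1/k}<\gamma^*,$$

*then $x^*$ is a KKT point,*

$$d^T\nabla^2f\,d\ge0\qquad\text{for all }d\in\operatorname{span}\mathcal C(x^*), \tag{15}$$

*and $x^*$ is a local minimizer. In particular, these conclusions hold for every convergent run with $\liminf\rho_k^{1/k}=1$.*

*Proof* By Proposition 2.1, $x^*$ is a KKT point. Suppose that (15) fails. By Lemma 2.1, the matrices $G$ and $B$ satisfy Assumption 2, and the left sides of (5) and (6) tend to zero.

Restrict the Hessian in (4) to $Z$. The terms in $I_+$ disappear, and the inactive terms are $o(1/\rho_k)$ by Proposition 2.1. Thus (2) gives

$$G+B\operatorname{diag}(\nu^k)B^T\succeq-o(1/\rho_k)I.$$

This is impossible if $q=0$. If $q\ge1$, then $|\nu^k|=o(\rho_k)$ shows that a tail of the run satisfies the hypotheses of Lemma 3.3. Hence $\liminf\rho_k^{1/k}\ge e^\kappa$.

After fixing a basis for each subspace $Z$, the pair $(G,B)$ is determined by $\nabla^2f$, $\nabla g$ and the sets $I_+$, $I_0$. Only finitely many pairs occur. Let $\gamma^*$ be the least value of $e^\kappa$ among the pairs with $q\ge1$ that satisfy Assumption 2, or $\gamma^*=2$ if there are none. This proves (15).

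Finally, a KKT point of a quadratic program is a local minimizer if and only if $d^T\nabla^2f\,d\ge0$ on its critical cone [19,20]. □

**Remark 3.1** The algorithm of [8] multiplies the penalty parameter by a fixed $\gamma$ when a progress test fails, and projects the multipliers onto a box. Suppose that it starts with positive multipliers, that its subproblems satisfy (2) with $\rho_k\varepsilon_k\to0$, and that the projection acts only finitely often. Then Theorem 3.1 applies whenever $\gamma<\gamma^*$. It applies for every $\gamma$ if the increase is capped, for instance by $\rho_{k+1}=\min\{\gamma\rho_k,\rho_1(k+1)^r\}$ with any fixed $r>0$.

**Remark 3.2** The exponential function enters through the fact that $\log\mu^{k+1}-\log\mu^k$ is linear in $g(x^k)$. This allows any number of iterations to be summed in (9). Twice differentiability of the penalty is not sufficient; see Example 5.2.

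## 4 Nonlinear Problems and Local Convergence

For nonlinear data, higher-order terms can sustain the weights $\nu^k$, as Example 5.5 shows. We therefore impose a nonsingularity condition, which places no restriction on the signs of the eigenvalues.

**Assumption 3** For every $J\subset I_0$, the restriction of the bilinear form $H$ to the subspace $\{d\in Z:\nabla g_i(x^*)^Td=0,\ i\in J\}$ is nonsingular.

For any symmetric matrix $H$, this condition holds for $H+tI$ with all but finitely many $t$.

**Theorem 4.1** *Suppose that Assumptions 1 and 3 hold and that*

$$\liminf_{k\to\infty}\frac{|\log\rho_k|^q}{k}=0, \tag{16}$$

*as is the case when $\rho_k$ is bounded by a polynomial in $k$. Then $\nabla^2l(x^*,\mu^*)$ is positive definite on $\operatorname{span}\mathcal C(x^*)$. In particular, $x^*$ is a strict local minimizer.*

*Proof* The matrix $G$ is nonsingular by Assumption 3. Suppose that $d^THd<0$ for some $d\in Z$. In both cases of Assumption 1, there are $d^k\to d$ with $\nabla g_i(x^k)^Td^k=0$ for $i\in I_+$. Testing (2) on $d^k$ shows that $q\ge1$ and that $|\nu^k|\ge c$ for some $c>0$ and all large $k$. Lemma 2.1 now gives $\|u^k\|=O(|\nu^k|)$ and

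$$S^k-S^{k-1}=M\nu^k+o(|\nu^k|),\qquad M=B^TG^{-1}B. \tag{17}$$

Let $v\ge0$ be supported in $J$, and suppose that $(Mv)_J=0$. Then $y=G^{-1}Bv$ lies in $\ker B_J^T$, and $Gy$ is orthogonal to that subspace. Assumption 3 gives $y=0$, so $v=0$ by Lemma 2.1. By compactness, there is $\alpha\in(0,1/q)$ such that, for every $J$,

$$|(Mv)_J|\ge2\alpha|v|\quad\text{whenever }v\ge0\text{ and }v_i\le\alpha|v|\text{ for }i\notin J. \tag{18}$$

Choose $k_0$ so that, for $k\ge k_0$, we have $S^k\ge0$, $|\nu^k|\ge c$, and the remainder in (17) has $\ell_1$ norm at most $\alpha|\nu^k|$. Fix a large $K$ and put

$$\ell=\max\{1,\log(\rho_K/(\alpha c))\}.$$

For $k_0\le k\le K$, the inequality $S_i^k\ge\ell$ implies $\nu_i^k\le\alpha|\nu^k|$. Also, (3) gives $|S^k|\le CK\rho_K$. The constants below do not depend on $K$.

Let $T_j$ be the largest number of consecutive indices in $[k_0,K]$ during which some fixed $q-j$ coordinates of $S^k$ remain at least $\ell$. Then $T_q=K-k_0+1$, and $T_0=0$ because $\alpha q<1$.

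Consider such a block of indices with $j\ge1$, and let $J$ be the set of the other $j$ coordinates. For $a\le b$ in the block, put $V=\sum_{a<k\le b}\nu^k$. From (17) and (18), for some constant $C_0$,

$$\alpha|V|\le|S_J^b-S_J^a|,\qquad|S^k-S^a|\le C_0|V|\quad(a\le k\le b). \tag{19}$$

Since $|V|\ge c(b-a)$, the vector $S_J^k$ visits the cube $[0,2\ell]^J$ at most $C\ell$ times during the block.

Its other values lie in at most $C\log(K\rho_K)$ shells

$$\{s\ge0:r\le\max_is_i\le2r\},\qquad r=2\ell,4\ell,8\ell,\dots.$$

Divide each shell into a bounded number of cells of $\ell_1$ diameter at most $\alpha r/(2C_0)$. Let $a$ and $b$ be the first and last visits to one cell. By (19), $|S^k-S^a|\le r/2$ for $a\le k\le b$. Some coordinate of $S_J^a$ is at least $r$, and it remains at least $\ell$ throughout this interval. Hence the cell is visited at most $T_{j-1}$ times. Therefore

$$T_j\le C\log(K\rho_K)\,(1+T_{j-1}).$$

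It follows that $K-k_0+1\le C(\log(K\rho_K))^q$ for all large $K$, contrary to (16). Thus $G$ is positive definite, and the standard second-order sufficient condition holds. □

We next prove a converse, which also shows that the preceding theorems are not vacuous. Classical local results, such as those in [8,21], assume strict complementarity and linear independence. The proof below localizes the entropy argument used for convex problems in [6].

**Theorem 4.2** *Let $(x^*,\mu^*)$ be a KKT pair such that $\nabla^2l(x^*,\mu^*)$ is positive definite on $\{d:\nabla g_i(x^*)^Td=0\text{ whenever }\mu_i^*>0\}$. There are $r,\bar\rho>0$ with the following property. Let $\mu^1>0$ be sufficiently close to $\mu^*$, let $\rho_k\ge\bar\rho$ be nondecreasing, and let $x^k$ minimize $L(\cdot,\mu^k,\rho_k)$ on the ball $\|x-x^*\|\le r$, with the update (3). Then this sequence is an exact run, and $x^k\to x^*$.*

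*Proof* Let $I_+$ be the support of $\mu^*$, and put $\psi(x)=\sum_{i\in I_+}g_i(x)^2$. By Finsler's lemma [5, Lemma 1.25], adding a large multiple of $\sum_{i\in I_+}\nabla g_i(x^*)\nabla g_i(x^*)^T$ makes the Hessian positive definite. Taylor's formula then gives $a,b>0$ and a neighbourhood $U$ of $\mu^*$ such that, for $x$ near $x^*$ and $\mu\in U$,

$$l(x,\mu^*)-l(x^*,\mu^*)\ge a\|x-x^*\|^2-b\psi(x), \tag{20}$$

$$l(x^*,\mu)-l(x,\mu)+\nabla l(x,\mu)^T(x-x^*)\ge a\|x-x^*\|^2-b\psi(x). \tag{21}$$

We may assume that $\mu_i\ge\mu_i^*/2$ on $U$ for $i\in I_+$. With $0\log0=0$, define

$$D(\lambda,\mu)=\sum_i\left(\lambda_i\log\frac{\lambda_i}{\mu_i}-\lambda_i+\mu_i\right),\qquad D_k=D(\mu^*,\mu^k).$$

Let $r\le1$ be small, and suppose that $D_k\le r$. By (3),

$$D_{k+1}-D_k=\rho_k\left(L(x^k,\mu^k,\rho_k)-l(x^k,\mu^*)\right).$$

Moreover, $L(x^k,\mu^k,\rho_k)\le L(x^*,\mu^k,\rho_k)\le l(x^*,\mu^*)$. For $i\in I_+$ we have $|g_i(x^k)|\le Cr$ and

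$$\rho_k|g_i(x^k)|=|\log\mu_i^{k+1}-\log\mu_i^k|\le C(1+D_k+D_{k+1}).$$

Thus (20) yields

$$D_{k+1}+a\rho_k\|x^k-x^*\|^2\le D_k+Cr(1+D_k+D_{k+1}).$$

For small $r$, this implies $D_{k+1}+\rho_k\|x^k-x^*\|^2\le C_1r$, with $C_1$ independent of $r$ and $\rho_k$. Fix $r$ so small that these bounds force $\mu^k,\mu^{k+1}\in U$, and take $\bar\rho>C_1/r$. Then $x^k$ is interior to the ball, so (2) holds with $\varepsilon_k=0$.

Add (20) and (21) at $(x^k,\mu^{k+1})$, and use $l(x^*,\mu^{k+1})\le l(x^*,\mu^*)$. This gives

$$(\mu^*-\mu^{k+1})^Tg(x^k)\ge2a\|x^k-x^*\|^2-2b\psi(x^k).$$

We also have

$$D_k-D_{k+1}=D(\mu^{k+1},\mu^k)+\rho_k(\mu^*-\mu^{k+1})^Tg(x^k).$$

The inequality $te^t-e^t+1\ge\min\{1,e^t\}t^2/2$ shows that $D(\mu^{k+1},\mu^k)\ge c_1\rho_k^2\psi(x^k)$ for some $c_1>0$. If also $\bar\rho\ge2b/c_1$, then

$$D_{k+1}\le D_k-2a\rho_k\|x^k-x^*\|^2.$$

When $D_1\le r$, this holds for all $k$ by induction. Summing proves that $x^k\to x^*$. □

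A local minimizer is *tilt-stable* if, on some neighbourhood of it, the problem with objective $f(x)-v^Tx$ has a unique minimizer that depends Lipschitz continuously on small $v$ and equals the given point at $v=0$. Under linear independence, this is equivalent to the positive definiteness assumed in Theorem 4.2; see [22]. Theorems 4.1 and 4.2 therefore give the following characterization.

**Corollary 4.1** *Let $x^*$ be a KKT point at which the active gradients are linearly independent and Assumption 3 holds. Then $x^*$ is the limit of some run with polynomially bounded penalty parameters if and only if it is a tilt-stable local minimizer.*

## 5 Illustrative Examples

**Example 5.1** The objective in [8, Example 4.2] is $x_1^4-14x_1^2+24x_1-x_2^2$. At $(2,0)$, where the quadratic method was reported to stop, the gradient vanishes and only the constraint $x_2\ge0$ is active. The Hessian is $\operatorname{diag}(20,-2)$, so the weak second-order condition holds. Assumption 3 also holds, with $q=1$. By Theorem 4.1, no run with subexponential penalty growth converges to this point. Here the bounds are penalized together with the other constraints.

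The next three examples have the form

$$\min\ \tfrac12x^THx\quad\text{subject to}\quad x\ge0. \tag{22}$$

If $H$ has a negative diagonal entry, the origin is not a local minimizer.

**Example 5.2** *Other penalty functions fail.* Take

$$H=\begin{pmatrix}-1&2\\2&-1\end{pmatrix},\qquad\mu^1=\mathbf 1,$$

and any parameters $\rho_k>3$. The quadratic Augmented Lagrangian method admits the iterates $x^k=\mu^{k+1}=\mu^k/(1+\rho_k)$. Each is a strict local minimizer of its subproblem, whose Hessian there is $H+\rho_kI$. The iterates converge to the origin.

For the modified barrier, the subproblem is to minimize $\frac12x^THx-\rho^{-1}\sum_i\mu_i\log(1+\rho x_i)$, and the update is $\mu_i^{k+1}=\mu_i^k/(1+\rho_kx_i^k)$. Take

$$H=\begin{pmatrix}16&20&4\\20&16&4\\4&4&-1\end{pmatrix},$$

and any $\rho_k\to\infty$ with $\rho_k/\rho_{k-1}\to1$. Let $\rho_k\mu^{k+1}$ alternate between $(12,6,2)$ and $(6,12,2)$, and define $x^k$ through the update. Then $\rho_kx^k$ approaches $(-\frac12,1,0)$ and $(1,-\frac12,0)$, respectively. These vectors are mapped by $H$ to $(12,6,2)$ and $(6,12,2)$, so the gradient of the subproblem is $o(1/\rho_k)$. Up to an exchange of the first two coordinates, its Hessian tends to $H+\operatorname{diag}(24,3,2)$, whose leading principal minors are $40$, $360$ and $56$. Thus the analogue of (2) holds with $\rho_k\varepsilon_k\to0$, and again $x^k\to0$.

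**Example 5.3** *Every geometric schedule fails on some quadratic program.* We adapt the matrix of Gould and Toint [13]. Given $\gamma>1$, choose $n$ and $\delta$ with $1/(n-1)<\delta<\log\gamma$, and put

$$\xi=(1-n,1,\dots,1)^T,\qquad H=I-(1+\delta)\frac{\xi\xi^T}{\|\xi\|^2}.$$

Then $H\mathbf 1=\mathbf 1$, $\lambda_{\min}(H)=-\delta$ and $H_{11}<0$. With $\mu^1=(\log\gamma)\mathbf 1$, the sequences

$$\rho_k=\gamma^k,\qquad x^k=\mu^{k+1}=\gamma^{-k}(\log\gamma)\mathbf 1$$

form an exact run of Algorithm 2.1, since the Hessian in (4) is $H+(\log\gamma)I\succ0$. The limit is not a local minimizer. Hence $\gamma^*$ cannot be chosen independently of the problem.

**Example 5.4** *Some minimizers are excluded, and the growth condition is sharp.* Take

$$H=\begin{pmatrix}1&t\\t&1\end{pmatrix},\qquad1<t<5/4.$$

The origin is the only KKT point of (22). It is the global minimizer and satisfies the standard second-order sufficient condition. The subproblems are coercive, so exact runs exist. However, (15) fails at the origin. By Theorem 3.1, *no run with $\liminf\rho_k^{1/k}=1$ converges*, even if all subproblems are minimized globally.

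Now take any nondecreasing schedule with $\liminf\rho_k^{1/k}>1$, and choose $t$ so that $\lambda=1/(5-4t)$ is smaller than this lower limit. Consider an exact run from $\mu^1=\mathbf 1$, and put

$$\nu^k=\rho_k\mu^{k+1},\quad S^k=-\log\mu^{k+1},\quad\sigma_k=S_1^k+S_2^k,\quad\Delta_k=S_1^k-S_2^k.$$

Since $H(S^k-S^{k-1})=\nu^k$,

$$(1+t)(\sigma_k-\sigma_{k-1})=|\nu^k|,\qquad(t-1)(\Delta_k-\Delta_{k-1})=\nu_2^k-\nu_1^k.$$

Thus $\sigma_k$ increases from zero and $|\nu^k|\le3\sigma_k$. When $\rho_k\ge1$, we have $|\Delta_k|\le\sigma_k+2\log|\nu^k|\le4\sigma_k$. For large $k$, it follows that

$$|\nu^k|=|\nu_1^k-\nu_2^k|+2\min_i\nu_i^k\le8(t-1)\sigma_k+2\rho_ke^{-\sigma_k/2}.$$

Hence $\sigma_k\le\max\{2\log\rho_k,\lambda(\sigma_{k-1}+1)\}$, and $\sigma_k=O(\lambda^k\log\rho_k)=o(\rho_k)$. Therefore $x^k=H^{-1}\nu^k/\rho_k\to0$.

Consequently, a prescribed nondecreasing schedule guarantees (15) for all convergent runs on all feasible quadratic programs *if and only if* $\liminf\rho_k^{1/k}=1$.

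**Example 5.5** *Assumption 3 cannot be omitted from Theorem 4.1.* Consider

$$\min\ x_2^4+x_1x_2^2-x_1^2\quad\text{subject to}\quad x_1\ge0.$$

For $k\ge0$, let $\rho_k=k+1$ and $\mu^{k+1}=4/\rho_k$. For $k\ge1$, let

$$x_1^k=\rho_k^{-1}\log(\rho_k/\rho_{k-1}),\qquad x_2^k=2\rho_k^{-1/2}.$$

Then (3) holds, the gradient in (4) is $o(1/\rho_k)$, and the Hessian is

$$\begin{pmatrix}2&2x_2^k\\2x_2^k&12(x_2^k)^2+2x_1^k\end{pmatrix}\succ0.$$

This run converges to the origin, which is not a local minimizer.

## 6 Perspectives

Theorem 3.1 allows every subexponential schedule, whereas (16) is more restrictive when $q\ge2$. Step (iii) of Lemma 3.2 needs bounded absolute errors, and for nonlinear data Lemma 2.1 supplies only small relative errors. We do not know the exact growth threshold in that case.

It would also be useful to determine all penalty functions for which Theorem 3.1 holds. Example 5.2 excludes two standard choices, but it does not show that the exponential function is the only one.

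Finally, Examples 5.3 and 5.4 show a trade-off in choosing the schedule. Fast growth permits convergence to non-minimizers, while slow growth excludes some true minimizers. The effect of this trade-off in finite precision remains to be studied.

## 7 Conclusions

The exponential Augmented Lagrangian method has a second-order guarantee that the quadratic and modified barrier methods lack. With untruncated multipliers, second-order tolerances $o(1/\rho_k)$ and nondecreasing subexponential penalty parameters, every convergent run on a feasible quadratic program tends to a local minimizer. The Hessian there is positive semidefinite on the span of the critical cone, and the condition $\liminf\rho_k^{1/k}=1$ is sharp for this property. For nonlinear problems satisfying linear independence and Assumption 3, the possible limits under polynomial penalty growth are exactly the tilt-stable local minimizers.
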